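# Optimal Programs from Every Initial State for Generic Convex Infinite Dimensional Discrete-Time Control Systems

Claude

*Autonomous unpublished manuscript*

Let $K$ be a separable closed convex bounded subset of a Banach space. We consider discrete-time control systems whose cost $v$ is a bounded uniformly continuous convex function on $K\times K$. Zaslavski proved that for a generic $v$ approximate solutions have the turnpike property, whether or not $K$ is compact. We determine when exact infinite horizon solutions exist as well. If $K$ is weakly compact or has a certain uniform tightness property, then a generic $v$ has a unique overtaking optimal program from every initial state. For any other $K$, a generic $v$ has initial states, arbitrarily close to its turnpike, at which not even a locally minimal program starts. The first alternative covers every such $K$ in $\ell_1$, in the trace class and in the Hardy space $H^1$. The second covers every such $K$ without the Radon–Nikodým property.

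*Keywords:* Turnpike property, overtaking optimal program, generic convex function, weak compactness, Radon–Nikodým property

*2020 Mathematics Subject Classification:* 49J27, 46B22, 54E52

## 1. Introduction

Throughout the paper $K$ is a nonempty separable closed convex bounded subset of a real Banach space $X$. The bounded uniformly continuous convex functions on $K\times K$, with the uniform distance, form a complete metric space $\mathfrak A$. A property holds for a *generic* $v$ if it holds on a residual subset of $\mathfrak A$. A *program* is a finite or infinite sequence in $K$. For $v\in\mathfrak A$ we study the problems

$$\sum_{i=0}^{n-1}v(x_i,x_{i+1})\to\min,\qquad \{x_i\}_{i=0}^n\subset K,\quad x_0=y,\ x_n=z, \tag{P}$$

and their infinite horizon counterpart. A program $\{x_i\}_{i=0}^\infty$ is *overtaking optimal* if

$$\limsup_{n\to\infty}\sum_{i=0}^{n-1}[v(x_i,x_{i+1})-v(x_i',x_{i+1}')]\le0$$

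for every program with $x_0'=x_0$. It is *locally minimal* if each of its initial segments solves (P) for its own endpoints. An overtaking optimal program is locally minimal.

Since the work of Gale [9] and Brock [3], a main use of turnpike theorems has been to produce an optimal program from each initial state. Existence theorems in infinite dimensions rely on weak compactness, which comes either from the space, as in Carlson, Haurie and Jabrane [4], or from an explicit hypothesis, as in Sagara [16]. Zaslavski [18] showed that for the turnpike property itself genericity can replace compactness. For a generic $v\in\mathfrak A$ the function $v(x,x)$ has a unique minimizer $y_v$, the *turnpike*, and approximate solutions of (P) stay close to $y_v$ except near the endpoints. His theorem does not say whether exact solutions exist.

Variational principles such as those of Deville, Godefroy and Zizler [5] and Ioffe and Zaslavski [11] give generic existence when the boundary data are fixed or are perturbed together with the cost (see also [19]). They do not give one cost which serves all initial states. The parametric principles of Georgiev [10] and Deville and Procházka [7] do treat all values of a parameter. However, their perturbations are not required to be jointly convex in the parameter and the variable, and in our problem the variable of one period is the parameter of the next.

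We show that the answer depends on the geometry of $K$, and we identify the geometry. Let $P(A)$ denote the finitely supported probability measures on a set $A$, and let $b(\nu)$ be the barycenter of $\nu$. For a convex function $g$ put

$$J_g(\nu)=\int g\,d\nu-g(b(\nu))\ge0 .$$

**Definition 1.1.** The set $K$ has the *uniform tightness property* (UT) if for each $\theta>0$ there are a convex Lipschitz function $g$ on $K$ and $\delta>0$ with the following property. For each $x\in K$ there is a compact set $E\subset K$ such that

$$\int \operatorname{dist}(\cdot,E)\,d\nu\le\theta\quad\text{whenever}\quad \nu\in P(K),\ \ \|b(\nu)-x\|\le\delta,\ \ J_g(\nu)\le\delta .$$

This is a form of uniform convexity modulo compact sets. With $g=0$ it is a uniform variant of the $\mu$-compactness studied by Protasov and Shirokov [15].

**Theorem 1.2.** *Assume that $K$ is weakly compact or has property (UT), and fix $z\in K$. Then for a generic $v\in\mathfrak A$ the following assertions hold for every $y\in K$:*

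(i) *there is a unique overtaking optimal program starting at $y$, and it converges to $y_v$;*

(ii) *for every $n\ge1$ problem (P) has a unique solution, to which every minimizing sequence converges in norm.*

**Theorem 1.3.** *Assume that $K$ is not weakly compact and does not have property (UT). Then for a generic $v\in\mathfrak A$ every neighborhood of $y_v$ in $K$ contains*

(i) *a point at which no locally minimal program starts;*

(ii) *for every $n\ge2$, points $y,z$ for which problem (P) has no solution.*

Thus a generic convex cost has an overtaking optimal program from every initial state if and only if $K$ is weakly compact or has property (UT). The next proposition decides the standard examples. A dual space has the *weak\* uniform Kadec–Klee property* if for each $\epsilon>0$ there is $\delta>0$ such that $\|x\|\le1-\delta$ whenever $x_k\to x$ weak\*, $\|x_k\|\le1$ and $\|x_k-x\|\ge\epsilon$.

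**Proposition 1.4.**

(i) *If $K$ lies in a separable dual space with the weak\* uniform Kadec–Klee property, then $K$ has property (UT).*

(ii) *Property (UT) implies the Radon–Nikodým property.*

(iii) *The product of the unit balls of $(\sum_{p=2}^\infty\ell_p)_{\ell_2}$ and of $\ell_1$ is not weakly compact and does not have property (UT).*

Assertion (i) applies to the nonreflexive spaces $\ell_1$, the trace class on $\ell_2$ [14] and $H^1$ of the disc [1]. Weakly compact convex sets have the Radon–Nikodým property [2], so by (ii) Theorem 1.3 applies whenever $K$ lacks that property. Examples are the unit balls of $c_0$, $C[0,1]$ and $L^1[0,1]$, and the set of probability densities on $[0,1]$. By (iii), generic existence may hold for two state spaces and fail for their product.

In Theorem 1.2(ii) the residual set may depend on $z$. We do not know whether property (UT) provides one residual set for all terminal states.

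## 2. Preliminary results

We may assume that $X$ is separable. We give $X\times X$ the norm $\|x\|+\|y\|$ and write $\|v\|$ for the supremum norm of a function. Fix $D\ge1$ which bounds the diameter of $K$ and the norms of its elements.

Fix polytopes $E_0\subset E_1\subset\dots\subset K$ with dense union and set $d_n=\operatorname{dist}(\cdot,E_n)$. Define

$$\alpha(g,\delta)=\sup_{x\in K}\lim_{n\to\infty}\sup\Big\{\int d_n\,d\nu:\ \nu\in P(K),\ \|b(\nu)-x\|\le\delta,\ J_g(\nu)\le\delta\Big\}.$$

Let $\alpha$ be the infimum of $\alpha(g,\delta)$ over convex Lipschitz $g$ and $\delta>0$. Since $d_n\to0$ uniformly on compact subsets of $K$, property (UT) means that $\alpha=0$.

Infimal convolution with a multiple of the norm shows that Lipschitz functions are dense in $\mathfrak A$. It also extends a convex $L$-Lipschitz function to the whole space. The sandwich theorem therefore gives the following fact.

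(S) If $v\in\mathfrak A$ is $L$-Lipschitz and $h\le v$ is concave on a nonempty convex subset of $K\times K$, then there is an affine $L$-Lipschitz $\ell$ with $\ell\le v$ on $K\times K$ and $\ell\ge h$ on that subset.

Put $\mu(v)=\inf_{x\in K}v(x,x)$. Apply (S) to the constant $\mu(v)$ on the diagonal and pass to $\ell(x,y)-\ell(y,y)+\mu(v)$. This gives $p\in X^*$ with $\|p\|\le L$ and

$$\ell_*(x,y):=\mu(v)+p(x-y)\le v(x,y). \tag{2.1}$$

Let $\sigma(v,n,y,z)$ be the value of (P). A finite program is *$\gamma$-optimal* if its cost exceeds the value for its endpoints by at most $\gamma$. Its *excess* is $\sum_i[v(x_i,x_{i+1})-\mu(v)]$.

For $e,e'\in K\times K$ set

$$\Delta_v(e,e')=v(e)+v(e')-2v\big((e+e')/2\big).$$

We call $v$ *locally uniformly convex* if $\Delta_v(e,e_j)\to0$ implies $e_j\to e$. We call $v$ *regular* if there is $y_v\in K$ with $v(y_v,y_v)=\mu(v)$ such that for each $\epsilon>0$

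$$\inf\{\Delta_v((y_v,y_v),(x,y)):\ \|x-y_v\|\ge\epsilon\}>0. \tag{2.2}$$

Such a point $y_v$ is unique. Let $\mathfrak R$ be the set of regular functions and $\mathfrak R_0$ the set of Lipschitz regular functions.

**Proposition 2.1.** *The set $\mathfrak R_0$ is dense in $\mathfrak A$. A generic $v$ is locally uniformly convex and regular.*

**Proof.** Let $v$ be Lipschitz and $\kappa>0$. By Ekeland's principle some $\bar y\in K$ minimizes $v(x,x)+\kappa\|x-\bar y\|$. Then $v(x,y)+\kappa\|x-\bar y\|+\kappa\|x-\bar y\|^2$ belongs to $\mathfrak R_0$.

For the second assertion we follow Fabian, Zajíček and Zizler [8]. By Kadec's theorem [6], $X\times X$ has an equivalent locally uniformly rotund norm. Let $G$ be its square. For a generic $v$ there are infinitely many $k$ such that $\|v-u-G/k\|<k^{-2}$ for some $u\in\mathfrak A$. For these $k$ we have $\Delta_G\le k\Delta_v+4/k$, so $v$ is locally uniformly convex. By [18, Theorem 1.2] the infimum $\mu(v)$ is attained for a generic $v$, and regularity follows. □

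The next proposition is a version of the turnpike theorem of [18] which holds for every regular cost.

**Proposition 2.2.** *Let $v\in\mathfrak R$ and $\epsilon>0$. There are $\delta\in(0,\epsilon)$, an integer $N$ and a neighborhood $\mathfrak U$ of $v$ such that each $\delta$-optimal program of each $u\in\mathfrak U$ has the following properties:*

(a) *among any $N$ consecutive terms there is one within $\delta$ of $y_v$;*

(b) *if both endpoints are within $\delta$ of $y_v$, then all terms are within $\epsilon$ of $y_v$.*

*Moreover, $\|y_u-y_v\|\le\delta$ for $u\in\mathfrak U\cap\mathfrak R$.*

**Proof.** Let $\omega_v$ be the modulus of continuity of $v$. Replacing $x_n$ by $x_0$ and using Jensen's inequality, we see that the excess of any program is at least $-\omega_v(\|x_0-x_n\|)$. Apply this to the program $(x_i+y_v)/2$. With $\Delta_i=\Delta_v((y_v,y_v),(x_i,x_{i+1}))$ we obtain

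$$\sum_{i=0}^{n-1}[v(x_i,x_{i+1})-\mu(v)]\ge\sum_{i=0}^{n-1}\Delta_i-2\omega_v(\|x_0-x_n\|). \tag{2.3}$$

Comparison with $x_0,y_v,\dots,y_v,x_n$ shows that a $2\delta$-optimal program of $v$ satisfies

$$\sum_i\Delta_i\le2\delta+4\omega_v(\|x_0-y_v\|+\|x_n-y_v\|).$$

By (2.2) we can choose $\delta$, and then $N$, so that (b) and (a) hold for such programs.

Let $\|u-v\|<\delta/(2N)$. A segment with at most $N$ steps of a $\delta$-optimal program of $u$ is $2\delta$-optimal for $v$. This gives (a). To get (b), cut the program at its visits to the $\delta$-ball about $y_v$. The last assertion is (a) for the constant program $y_u$. □

For $v\in\mathfrak R$ define

$$V_v^\infty(y)=\lim_{n\to\infty}[\sigma(v,n,y,y_v)-n\mu(v)].$$

The sequence is bounded and nonincreasing, since a program can be prolonged by $y_v$. The function $V^\infty_v$ is convex, has modulus of continuity at most $\omega_v$, vanishes at $y_v$, and satisfies

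$$V_v^\infty(x)+\mu(v)=\inf_{y\in K}[v(x,y)+V_v^\infty(y)].$$

**Proposition 2.3.**

(i) *The map $v\mapsto V_v^\infty$ is continuous on $\mathfrak R$ for the supremum norm.*

(ii) *For $v\in\mathfrak R$ the following properties of an infinite program are equivalent: it is overtaking optimal; it is locally minimal; $x_{i+1}$ minimizes $v(x_i,\cdot)+V_v^\infty$ for every $i$. They imply $x_i\to y_v$.*

**Proof.** (i) Take $\delta,N,\mathfrak U$ from Proposition 2.2 and let $u\in\mathfrak U\cap\mathfrak R$. Consider a program from $y$ to $y_u$, with at least $N$ steps, whose excess for $u$ is at most $V_u^\infty(y)+\delta$. For some $1\le t\le N$ we have $\|x_t-y_u\|\le2\delta$, and the excess after time $t$ is at least $-\omega_u(2\delta)$. Replacing $x_t,x_{t+1},\dots$ by $y_u$ gives

$$0\le\sigma(u,N,y,y_u)-N\mu(u)-V_u^\infty(y)\le\delta+2\omega_u(2\delta).$$

Here $\omega_u\le\omega_v+2\|u-v\|$. As $u\to v$ we have $y_u\to y_v$, so $\sigma(u,N,\cdot,y_u)-N\mu(u)$ tends uniformly to the same expression for $v$. Since $\delta$ can be taken arbitrarily small, (i) follows.

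(ii) Put $\lambda_i=v(x_i,x_{i+1})-\mu(v)+V^\infty_v(x_{i+1})-V^\infty_v(x_i)\ge0$, and let $S_n$ be the excess of the first $n$ steps. If $\sum\lambda_i=\infty$, then $S_n\to\infty$. Otherwise $S_n$ is bounded and (2.3) gives $x_n\to y_v$. In both cases

$$S_n\to V_v^\infty(x_0)+\sum_i\lambda_i .$$

So a program with all $\lambda_i=0$ is overtaking optimal, and hence locally minimal. For a locally minimal program, $S_n=\sigma(v,n,x_0,x_n)-n\mu(v)$ is bounded. Hence $x_n\to y_v$ and $S_n\to V_v^\infty(x_0)$, so all $\lambda_i$ vanish. □

From now on we treat two cases together. In the *infinite case* $V_v=V_v^\infty$. In the *finite case* an integer $T\ge2$ and a point $z\in K$ are given, and $V_v=V_v^T$, where

$$V_v^T(y)=\sigma(v,T-1,y,z)-(T-1)\mu(v).$$

In both cases $V_v$ is convex and depends continuously on $v\in\mathfrak R$. Set

$$W_v(x,y)=v(x,y)+V_v(y),\qquad m_v(x)=\inf_{y\in K}W_v(x,y),$$

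$$M_v(x,\eta)=\{y\in K:\ W_v(x,y)\le m_v(x)+\eta\}.$$

The function $m_v$ is convex. If $v$ is $L$-Lipschitz, so are $V_v$ and $m_v$. Both theorems reduce to the question whether $M_v(x,0)$ is nonempty for all $x$.

## 3. Proof of Theorem 1.2

Until the final proof of this section we assume that $K$ has property (UT).

**Lemma 3.1.** *Let $\bar y\in K$ and $\epsilon,\beta>0$. There are functions $g$ and $g_1\le g_2\le\dots$ on $K$, with a common Lipschitz constant, such that:*

(i) *the functions $g-\|\cdot-\bar y\|^2$ and $g_k-\|\cdot-\bar y\|^2$ are convex, $g\ge\|\cdot-\bar y\|^2$ and $g(\bar y)=0$;*

(ii) *the functions $\tau_k=g-g_k$ satisfy $\tau_k\ge20d_k/\epsilon$ and $\lim_k\tau_k(x)\le\beta$ for all $x\in K$.*

**Proof.** We use an envelope similar to that in [15, Proposition 2]. Choose $h,\delta$ with $\alpha(h,\delta)\le\beta\epsilon/20$. Put $g=Dh/\delta$ and

$$g_k(x)=\inf_{\nu\in P(K)}\Big\{\int(g-d_k)\,d\nu+(\operatorname{Lip}g+D/\delta)\|b(\nu)-x\|\Big\}.$$

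These functions are convex and have a common Lipschitz constant. Dirac measures give $g-g_k\ge d_k$. Also

$$g(x)-g_k(x)\le\sup_\nu\Big\{\int d_k\,d\nu-\frac D\delta J_h(\nu)-\frac D\delta\|b(\nu)-x\|\Big\}.$$

The expression in braces is negative unless $J_h(\nu)\le\delta$ and $\|b(\nu)-x\|\le\delta$. Hence $\lim_k(g-g_k)\le\beta\epsilon/20$.

Multiply all the functions by $20/\epsilon$. Then subtract from all of them a continuous affine minorant of $g$ which is exact at $\bar y$, and add $\|\cdot-\bar y\|^2$. □

We measure the lack of compactness of almost optimal first steps as follows. For a measure on $K\times K$ write $b=(b_1,b_2)$. For $v\in\mathfrak R$ let $\mathcal P(v,x,\eta)$ be the set of all $\pi\in P(K\times K)$ such that

$$\|b_1(\pi)-x\|\le\eta,\qquad\int v\,d\pi+V_v(b_2(\pi))\le m_v(x)+\eta .$$

Define

$$\chi(v)=\inf_{\eta>0}\ \sup_{x\in K}\ \lim_{n\to\infty}\ \sup_{\pi\in\mathcal P(v,x,\eta)}\int d_n(y)^2\,d\pi(x',y)\ \le D^2 .$$

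If $u\in\mathfrak R$ is close to $v$, then $\mathcal P(u,x,\eta/2)\subset\mathcal P(v,x,\eta)$ for all $x$. Hence $\chi$ is upper semicontinuous on $\mathfrak R$.

**Lemma 3.2.** *Let $v\in\mathfrak R_0$ and $\beta\in(0,1)$. There is $u\in\mathfrak R_0$ such that*

$$\|u-v\|\le\beta,\qquad\chi(u)\le\tfrac9{10}\chi(v)+64D^2\beta .$$

The function $u$ will be a convex envelope of $v$ and of constant prices on countably many small cells. The cells come in finite generations. They are arranged so that a fixed fraction of an almost optimal first step can always be placed in early generations at almost no cost. A small penalty, made convex by Lemma 3.1, then forces this to happen.

**Proof.** *Step 1. Constants.* Let $L\ge1$ be a Lipschitz constant of $v$, let $\bar y=y_v$, and take $\ell_*$ from (2.1). Choose $\eta_0$ for which the supremum over $x$ in the definition of $\chi(v)$ is less than $\chi(v)+\beta$. Choose $\epsilon\in(0,\beta/L)$ such that

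$$7L\epsilon+2\|V_u-V_v\|\le\eta_0\quad\text{if }u\in\mathfrak R,\ \|u-v\|\le L\epsilon. \tag{3.1}$$

Take $g,g_k,\tau_k$ from Lemma 3.1. Choose $\kappa>0$ such that $\kappa(1+\|g\|)\le\epsilon$ and the functions $\kappa g,\kappa g_k$ are $L$-Lipschitz. Put $\eta=\kappa\beta/(104L)$.

In the infinite case we put $z=\bar y$ and choose $T$ so that

$$V_u^\infty\le V_u^T\le V_u^\infty+\eta \tag{3.2}$$

for every $101L$-Lipschitz $u\in\mathfrak R$ which satisfies

$$u(x,y)\ge\ell_*(x,y)+\kappa\|x-\bar y\|^2,\qquad u(\bar y,\bar y)=\mu(v). \tag{3.3}$$

To see that this is possible, note that the excess of a program from $y$ to $\bar y$ is $p(y-\bar y)+\sum(u-\ell_*)(x_i,x_{i+1})$. The terms of the sum are nonnegative, and only programs for which the sum is at most $102LD$ matter. Prolong such a program by $\bar y$. One of $x_1,\dots,x_{T-1}$ is within $(102LD/(\kappa(T-1)))^{1/2}$ of $\bar y$. Replacing it and all later terms by $\bar y$ increases the sum by at most $102L$ times this distance.

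In both cases we now choose an integer $H\ge1$ and $\zeta\in(0,\epsilon)$ such that

$$L\epsilon T/H+\zeta(5+2\|v\|+200LD)\le\eta. \tag{3.4}$$

*Step 2. Cells, plans and schemes.* A *cell* $C$ is a set $Q_C\times\{y_C\}\subset K\times K$ together with a *price* $c_C$. We require that $Q_C$ be nonempty and convex with diameter at most $\epsilon$, and that

$$|c_C|\le\|v\|+1,\qquad c_C\ge v-L\epsilon\ \text{ on }C. \tag{3.5}$$

We shall construct finitely many cells of each generation $n=0,1,\dots$, and finite sets $\mathcal L_0\subset\mathcal L_1\subset\dots$ of continuous affine minorants of $v$, such that

$$c_C\ge\ell\ \text{ on }C\quad\text{if $C$ has generation }n+1\text{ and }\ell\in\mathcal L_n. \tag{3.6}$$

Generation $0$ consists of the point $(\bar y,\bar y)$ with price $\mu(v)$, and $\mathcal L_0=\{\ell_*\}$.

A *plan* $\rho$ is a finitely supported probability measure on the disjoint union of $K\times K$ and of all cells. Its atoms in the copy of $K\times K$ are called *free*, and a free atom $e$ has price $v(e)$. Let $c(\rho)$ be the mean price, $b(\rho)\in K\times K$ the barycenter, and $\rho[n]$ the mass of the cells of generation at most $n$. Put

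$$\Psi(x,\rho)=\sup_{k\ge1}\Big(\tfrac15-\rho[k+H]-\tau_k(x)\Big)_+ .$$

The function

$$g(x)+\Psi(x,\rho)=\max\Big\{g(x),\ \sup_{k\ge1}\big(\tfrac15-\rho[k+H]+g_k(x)\big)\Big\} \tag{3.7}$$

is jointly convex, and remains so if the range of $k$ is restricted.

A *scheme* $s$ consists of points $x_1,\dots,x_{T-1}\in K$ and plans $\rho_0,\dots,\rho_{T-1}$. With $x_T=z$, set

$$\begin{aligned}I(s)={}&c(\rho_0)+100L\|x_1-b_2(\rho_0)\|\\&+\sum_{t=1}^{T-1}\Big[c(\rho_t)+100L\|(x_t,x_{t+1})-b(\rho_t)\|+\kappa g(x_t)+\kappa\Psi(x_t,\rho_t)\Big].\end{aligned}$$

For schemes which use no cells of generation greater than $n$, define $I_n$ in the same way, keeping in $\Psi$ only the terms with $k+H\le n$. If there are no such terms, the penalty is zero.

*Step 3. Construction of generation $n+1$.* Suppose that generations $0,\dots,n$ and $\mathcal L_n$ are known. Consider the vectors $w=(w_C)$ of nonnegative weights on these cells with total mass $|w|\le1/5$. Cover the set of such vectors by finitely many nonempty convex subsets $\Omega$ of $\ell_1$-diameter at most $\zeta$.

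Let $B_n$ be the set of all $a\in K$ such that

$$d_n\Big(\sum_Cw_Cx_C+(1-|w|)a\Big)\le\epsilon/10$$

for some such $w$ and some $x_C\in Q_C$. Solve for $a$ and replace each $x_C$ by a fixed point of $Q_C$. This shows that $B_n$ lies within $\frac54(\frac\epsilon{10}+\frac\epsilon5)=\frac{3\epsilon}8$ of a compact subset of $X$. So finitely many balls of radius $\epsilon/2$ cover $B_n$. Intersecting them with $K$ and with slabs, we cover $B_n$ by finitely many nonempty convex sets $Q\subset K$ of diameter at most $\epsilon$, on each of which every function $\ell(\cdot,y)$ with $\ell\in\mathcal L_n$ oscillates by at most $\zeta$.

Fix a pair $(Q,\Omega)$. Let $\mathcal S$ be the set of schemes such that

- no cell of generation greater than $n$ is used;
- the vector of cell weights of $\rho_0$ lies in $\Omega$;
- the barycenter of the normalized free part of $\rho_0$ has its first coordinate in $Q$.

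The set $\mathcal S$ is nonempty and convex, and $I_n$ is convex on it. Let $m=\inf_{\mathcal S}I_n$. Choose $s^*\in\mathcal S$ with $I_n(s^*)\le m+\zeta$. By Jensen's inequality we may assume that $\rho_0^*$ has a single free atom $(a^*,y^*)$, where $a^*\in Q$. We put into generation $n+1$

- the cell $Q\times\{y^*\}$ with price $v(a^*,y^*)+\zeta$;
- for each free atom $e$ of $\rho_1^*,\dots,\rho_{T-1}^*$, the cell $\{e\}$ with price $v(e)$.

These cells satisfy (3.5) and (3.6).

Next we claim that there are continuous affine minorants $\ell_0,\dots,\ell_{T-1}$ of $v$ with the following property.

(∗) The inequality $I_n\ge m$ on $\mathcal S$ remains true when, for each $t$, the free atoms of $\rho_t$ are priced by $\ell_t$ instead of $v$.

We use the Hahn–Banach–Lagrange theorem of Simons [17, Theorem 1.11]. It states that if $q$ is sublinear on a vector space, $j$ is an affine map from a nonempty convex set into that space, and $f$ is a real convex function on that set, then there is a linear $l\le q$ with $\inf(l\circ j+f)=\inf(q\circ j+f)$.

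The function $\hat v(r,re)=rv(e)$, where $r\ge0$ and $e\in K\times K$, is sublinear and Lipschitz. It extends by infimal convolution to a continuous sublinear function on $\mathbb R\times X\times X$. Let $j$ list the masses and first moments of the free parts of the $T$ plans. Let $q$ be the sum of $T$ copies of $\hat v$, and let $f$ be $I_n$ without the prices of free atoms. Merging the free atoms of a plan changes neither $j$ nor $f$, so $\inf_{\mathcal S}(q\circ j+f)=m$. The components $l_t\le\hat v$ of $l$ give (∗) with $\ell_t(e)=l_t(1,e)$.

We do this for every pair $(Q,\Omega)$, and obtain $\mathcal L_{n+1}$ by adding all the resulting $\ell_t$ to $\mathcal L_n$. This completes the construction.

*Step 4. The new cost.* For $e=(x,y)\in K\times K$ define

$$u(e)=\kappa g(x)+\inf_\rho\big\{c(\rho)+100L\|e-b(\rho)\|+\kappa\Psi(x,\rho)\big\}.$$

Define $u^-$ by the same formula without $\Psi$. Both functions are $101L$-Lipschitz. The function $u^--\kappa g(x)$ is convex, and by (3.7) so is $u-\kappa\|x-\bar y\|^2$.

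By (3.5), and by using a single free atom,

$$v-L\epsilon\le u^-\le u\le v+\epsilon .$$

By (3.6) we have $c(\rho)\ge\ell_*(b(\rho))$. Together with the cell of generation $0$ this gives (3.3). Hence $u\in\mathfrak R_0$ and $\|u-v\|\le L\epsilon\le\beta$.

Suppose that $\rho$ comes within $\epsilon$ of the infimum defining $u(e)$ or $u^-(e)$. Then $\int v\,d\rho+100L\|e-b(\rho)\|\le v(e)+3L\epsilon$. Since $\int v\,d\rho\ge v(e)-L\|e-b(\rho)\|$, we obtain

$$\|e-b(\rho)\|\le\epsilon/20,\qquad\int v\,d\rho\le v(e)+3L\epsilon. \tag{3.8}$$

*Step 5. The penalty on the first step can be avoided.* We show that for every $x\in K$

$$\inf_y[u(x,y)+V_u^T(y)]\le\inf_y[u^-(x,y)+V_u^T(y)]+\eta. \tag{3.9}$$

Put $F(s)=I(s)+100L\|x-b_1(\rho_0)\|$. Up to the same additive constant, the two infima are $\inf_s[F(s)+\kappa\Psi(x,\rho_0)]$ and $\inf_sF(s)$. Take a scheme $s$ with $F(s)\le\inf F+\zeta$. If $\Psi(x,\rho_0)=0$ we are done, so assume that $\Psi(x,\rho_0)>0$.

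Let $k$ be the least index with $\tau_k(x)<1$. The terms of $\Psi(x,\cdot)$ with smaller index vanish identically. Hence $\rho_0[k+H]<1/5$. Moreover $d_k(x)<\epsilon/20$, and (3.8) applies to $\rho_0$ and $(x,x_1)$. Thus $d_k(b_1(\rho_0))\le\epsilon/10$.

Choose $n\in\{k,\dots,k+H-1\}$ such that the total mass which $\rho_0,\dots,\rho_{T-1}$ give to generation $n+1$ is at most $T/H$. Declare free all atoms of $s$ which lie in generations greater than $n$. Let $w$ be the vector of remaining cell weights of $\rho_0$, and let $a$ be the first coordinate of the barycenter of its normalized free part. Then $|w|<1/5$ and $a\in B_n$. So the resulting scheme belongs to the set $\mathcal S$ of some pair $(Q,\Omega)$ in Step 3. Let $m,s^*,\ell_t$ be the objects attached to this pair.

In the original plan $\rho_t$, the free atoms and the atoms of generation at least $n+2$ have price at least $\ell_t$, by (3.6). Those of generation $n+1$ have price at least $\ell_t-L\epsilon$, by (3.5). Hence (∗) gives

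$$I(s)\ge m-L\epsilon T/H. \tag{3.10}$$

Define a scheme $s'$ as follows. Its points are those of $s^*$. For $t\ge1$ the plan $\rho_t'$ is $\rho_t^*$ with each free atom moved into its one-point cell of generation $n+1$. The plan $\rho_0'$ consists of the part of $\rho_0$ in generations at most $n$, together with the mass $1-|w|$ at the point $(a,y^*)$ of the cell $Q\times\{y^*\}$.

Then $b_1(\rho_0')=b_1(\rho_0)$, and $\rho_t'[n+1]=1$ for all $t$. So every penalty term whose index $k'$ satisfies $k'+H\ge n+1$ vanishes. In particular $\Psi(x,\rho_0')=0$, and the summands of $I(s')$ with $t\ge1$ equal those of $I_n(s^*)$.

The price and the second coordinate are constant on each cell. The weights of $\rho_0'$ and $\rho_0^*$ differ by at most $2\zeta$ in total, if we match the new cell with the free atom $(a^*,y^*)$. Therefore

$$I(s')\le I_n(s^*)+\zeta+2\zeta(\|v\|+1+100LD).$$

Together with (3.10) and (3.4) this gives $F(s')\le\inf F+\eta$, which proves (3.9).

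*Step 6. The estimate of $\chi(u)$.* Fix $x\in K$ and choose $k$ with $\tau_k(x)\le2\beta$. Let $\pi\in\mathcal P(u,x,\eta)$ and $b(\pi)=(x',y')$. By (3.9), and (3.2) in the infinite case, $m_u(x)\le u^-(x,y')+V_u(y')+2\eta$. Hence

$$\int u\,d\pi\le u^-(x,y')+3\eta\le u^-(x',y')+\kappa\beta .$$

Below, $g$ and $\tau_k$ are evaluated at the first coordinate. Since $u^--\kappa g$ is convex,

$$\int(u-u^-)\,d\pi+\kappa\Big(\int g\,d\pi-g(x')\Big)\le\kappa\beta ,$$

and both terms on the left are nonnegative. As $g_k$ is convex, it follows that

$$\int\tau_k\,d\pi\le\tau_k(x')+\beta\le4\beta .$$

For each atom $e=(x_e,y_e)$ of $\pi$ choose a plan $\rho_e$ within $\kappa\beta$ of the infimum defining $u(e)$. Then $\kappa\Psi(x_e,\rho_e)\le u(e)-u^-(e)+\kappa\beta$, so $\int\Psi(x_e,\rho_e)\,d\pi\le2\beta$. Also

$$\rho_e[k+H]\ge\tfrac15-\Psi(x_e,\rho_e)-\tau_k(x_e).$$

By Markov's inequality, $\rho_e[k+H]\ge1/10$ outside a set of atoms of $\pi$-measure at most $60\beta$. Call the atoms with $\rho_e[k+H]\ge1/10$ good.

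For a good atom write $\rho_e=\frac1{10}\rho_e'+\frac9{10}\rho_e''$, where $\rho_e'$ is carried by generations at most $k+H$. Replace $e$ by the two points $b(\rho_e')$ and $b(\rho_e'')$ with relative weights $\frac1{10}$ and $\frac9{10}$. Doing this for all good atoms, we get a measure $\pi'$. By (3.8),

$$\|b(\pi')-b(\pi)\|\le\epsilon,\qquad\int v\,d\pi'\le\int v\,d\pi+3L\epsilon .$$

It now follows from (3.1) that $\pi'\in\mathcal P(v,x,\eta_0)$.

Hence there is $n$, depending on $x$ but not on $\pi$, such that $\int d_n(y)^2d\pi'\le\chi(v)+\beta$ and $d_n(y_C)\le\epsilon$ for all cells of generation at most $k+H$. For a good atom, (3.8) and the convexity of $d_n$ give

$$d_n(y_e)\le\epsilon+\tfrac9{10}d_n(b_2(\rho_e'')).$$

Squaring and integrating, we obtain

$$\int d_n(y)^2\,d\pi\le60\beta D^2+3D\epsilon+\tfrac9{10}\int d_n(y)^2\,d\pi'\le\tfrac9{10}\chi(v)+64D^2\beta .$$

The lemma is proved. □

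**Proof of Theorem 1.2.** Assume first that $K$ has property (UT). Applying Lemma 3.2 $j$ times, we find within $j\beta$ of any $v\in\mathfrak R_0$ a function with $\chi\le(9/10)^jD^2+640D^2\beta$. So for each $\theta>0$ the set $\{\chi<\theta\}$ is dense and relatively open in $\mathfrak R$. Hence a generic $v$ has $\chi(v)=0$ in the infinite case and in all the finite cases $T=2,3,\dots$.

For such $v$, let $\{y_j\}$ be a minimizing sequence of $W_v(x,\cdot)$. For each $\eta>0$ the Dirac measures at $(x,y_j)$ eventually belong to $\mathcal P(v,x,\eta)$. Therefore $\lim_n\limsup_jd_n(y_j)=0$, and the sequence is relatively compact. Thus $M_v(x,0)\ne\emptyset$ for every $x$. If $K$ is weakly compact, the same conclusion follows from weak lower semicontinuity.

By Proposition 2.1 we may also assume that $v$ is locally uniformly convex. Then $M_v(x,0)$ is a single point, and (i) follows from Proposition 2.3.

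Induction on $n$ gives a solution $\{x_i\}$ of (P) for every $y$. Let $\{x_i'\}$ be a $\gamma$-optimal program with the same endpoints. Comparison with the midpoint of the two programs gives

$$\sum_i\Delta_v((x_i,x_{i+1}),(x_i',x_{i+1}'))\le\gamma .$$

This proves (ii). □

## 4. Proof of Theorem 1.3

In this section $K$ is not weakly compact and $\alpha>0$. We shall perturb the cost infinitely many times, each time passing a lack of weak compactness from the almost optimal first steps of one cost to those of the next. Almost nothing may be lost in each passage, and the first lemma makes this possible.

**Lemma 4.1.** *Let $\lambda\in(0,1)$. There are convex functions $g,\psi_0,\psi_1,\dots$ on $X$, with a common Lipschitz constant, such that the functions $\varphi_n=\psi_n-g$ have the following properties.*

(i) *On $K$ we have $\varphi_0=1$, and $\varphi_n$ decreases pointwise to $0$.*

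(ii) *For each convex Lipschitz function $m$ on $K$ and each $\eta>0$ there is $x\in K$ such that for every $n$ some $\nu\in P(K)$ satisfies*

$$\|b(\nu)-x\|\le\eta,\qquad J_m(\nu)\le\eta,\qquad\int\varphi_n\,d\nu\ge\lambda .$$

**Proof.** Choose $\epsilon\in(0,1)$ with $\lambda(\alpha+\epsilon)+2\epsilon<\alpha$. Choose $h,\delta$ with $\alpha(h,\delta)<\alpha+\epsilon$. After scaling $h$ and reducing $\delta$, we may assume that $h$ is convex and $1$-Lipschitz on $X$. Fix $\Lambda\ge\max\{1/\epsilon,\ 8D/(\epsilon\delta)\}$. Put $g=\Lambda h$ and $\psi_0=g+1$, and for $n\ge1$ put

$$\psi_n(x)=\inf\big\{(1-t)g(e)+tg(a)+t+2\Lambda\|x-(1-t)e-ta\|\big\},$$

where the infimum is over $e\in E_n$, $a\in K$ and $t\in[0,1]$. These functions are convex and $2\Lambda$-Lipschitz. On $K$ we have $0\le\varphi_n\le\min\{1,3\Lambda d_n\}$ for $n\ge1$, which gives (i).

Suppose that (ii) fails for some $m$ and $\eta$. We may assume that $\eta\le1/\Lambda$. Fix $x\in K$. There is $n\ge1$ such that $\int\varphi_n\,d\nu<\lambda$ whenever $\|b(\nu)-x\|\le\eta$ and $J_{m+g}(\nu)\le\eta$.

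Take such a $\nu$. Choose an almost optimal triple $(e,a,t)$ at each of its atoms and average. We get a measure $\pi=(1-t)\pi_0+t\pi_1$, with $\pi_0\in P(E_n)$ and $\pi_1\in P(K)$, such that

$$\int g\,d\pi+t+2\Lambda R<\int g\,d\nu+\lambda, \tag{4.1}$$

where $R$ is the mean of the norms occurring in the definition of $\psi_n$. By construction $\|b(\pi)-b(\nu)\|\le R$, and $\int f\,d\nu\le\int f\,d\pi+R$ for each convex $1$-Lipschitz $f$.

Taking $f=h$, we deduce from (4.1) that $t<\lambda$ and $R\le1/\Lambda$. Also $J_g(\pi)\le J_g(\nu)+1\le2$. Taking $f=d_{n'}$ with $n'\ge n$, we get

$$\int d_{n'}\,d\nu\le\epsilon+t\int d_{n'}\,d\pi_1 .$$

If $t\le\epsilon/D$, the right side is at most $2\epsilon$. Otherwise $J_h(\pi_1)\le J_h(\pi)/t\le\delta/4$, and $b(\pi_1)$ is within $(\eta+R)/t\le\delta/4$ of the compact set

$$\{(x-(1-t')e)/t':\ e\in E_n,\ \epsilon/D\le t'\le1\}.$$

All these barycenters therefore lie in finitely many $\delta$-balls with centers in $K$. By the choice of $h$ and $\delta$ there is $n'$, independent of $\nu$, with $\int d_{n'}\,d\pi_1\le\alpha+\epsilon$.

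Since $x$ was arbitrary, $\alpha(m+g,\eta)\le2\epsilon+\lambda(\alpha+\epsilon)<\alpha$. This contradicts the definition of $\alpha$. □

Call a set $C\subset K$ *$s$-deep* if there is a weak\* null sequence $\{f_n\}_{n\ge0}$ in the unit ball of $X^*$ such that for every $N$ some $y\in C$ satisfies $f_n(y)\ge s$ for all $n\le N$. This is a form of the criterion of James [12].

A closed convex set $C\subset K$ which is not weakly compact is $s$-deep for some $s>0$. Indeed, its weak\* closure in $X^{**}$ contains a point $y^{**}$ at distance greater than some $s>0$ from $X$. Take $f_n$ in the unit ball which vanishes on the first $n$ terms of a dense sequence in $X$ and satisfies $y^{**}(f_n)>s$.

The next lemma provides a first cost with a deep set of optimal steps. It also provides a region in which the cost can be raised without affecting the later steps.

**Lemma 4.2.** *Let $\mathfrak O_0\subset\mathfrak A$ be open and nonempty and let $r_0>0$. Consider the infinite case, or the finite case with a given $T$. There are a point $z\in K$ (the terminal state in the finite case), an open set $\mathfrak O\subset\mathfrak O_0$, a relatively open set $B\subset K$, a functional $\xi\in X^*$ and $\eta_0>0$ with the following properties.*

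(a) *The set $B\cup\{z\}$ is within $r_0$ of $y_v$ for each $v\in\mathfrak O\cap\mathfrak R$.*

(b) *There are $v_1\in\mathfrak O\cap\mathfrak R_0$, $\bar x\in B$ and $s>0$ such that $M_{v_1}(\bar x,0)$ is $s$-deep.*

(c) *Let $v\in\mathfrak O\cap\mathfrak R$ and $x\in B$. Let $u\in\mathfrak A$ satisfy $u\ge v$, with $u(a,y)=v(a,y)$ whenever $\xi(a-x)\le-1/2$. Then $u\in\mathfrak R$, $V_u\ge V_v$, and $V_u=V_v$ on $M_v(x,\eta_0)$.*

**Proof.** Take $v_0\in\mathfrak O_0\cap\mathfrak R_0$ and its minorant $\ell_*$ from (2.1). Translate $K$, for this proof only, so that $y_{v_0}=0$, and put $z=0$. Let $\gamma>0$ be small. Choose $t\in(0,1)$ such that $v_0\le\ell_*+\gamma$ on $tK\times tK$ and $tK$ is within $r_0/4$ of $0$.

Choose $\bar x\in tK$ and $\xi\in X^*$ with $\xi(\bar x)=2$, and put $C=tK\cap\{\xi=1\}$. Each $y\in tK$ has the form $\xi(y)c$ or $\bar x+(2-\xi(y))(c-\bar x)$ with $c\in C$. Hence $C$ is not weakly compact.

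Let $q(x)=\xi(x)^2+\operatorname{dist}(x,\operatorname{conv}(C\cup\{0\}))^2$ and

$$v_1(x,y)=\max\{v_0,\ell_*+\gamma\}(x,y)+\gamma'\big[q(x)+q(y)+4(\xi(x)-\xi(y)-1)_+\big].$$

For small $\gamma,\gamma'>0$ we have $v_1\in\mathfrak O_0$. Since $q(x/2)\le q(x)/4$, and $q(x_j)\to0$ implies $x_j\to0$, we have $v_1\in\mathfrak R_0$ and $y_{v_1}=0$.

The excess for $v_1$ of a program from $\bar x$ to $0$ with at least two steps is at least

$$p(\bar x)+\gamma'\Big[q(\bar x)+2+2(\xi(x_1)-1)^2+2\sum_{i\ge2}q(x_i)\Big]. \tag{4.2}$$

The programs $\bar x,y,0,\dots,0$ with $y\in C$ have excess $p(\bar x)+\gamma'[q(\bar x)+2]$. Hence $C\subset M_{v_1}(\bar x,0)$, which gives (b).

Let $\mathfrak O$ and $B$ be small neighborhoods of $v_1$ and $\bar x$, and let $\eta_0$ be small. By Proposition 2.2 we may assume that (a) holds, that $\xi>7/4$ on $B$, and that $\xi(y_v)<1$ for $v\in\mathfrak O\cap\mathfrak R$.

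Let $v,x$ be as in (c) and let $y\in M_v(x,\eta_0)$. Consider a program $x_1=y,x_2,\dots$ which competes in the definition of $V_v(y)$ and has excess at most $V_v(y)+\eta_0$. We claim that $\xi(x_i)\le5/4$ for all $i\ge1$, provided $\mathfrak O$, $B$ and $\eta_0$ are small enough.

In the finite case the program $\bar x,x_1,\dots,x_T$ is almost optimal for $v_1$, and the claim follows from (4.2). In the infinite case

$$v(x,x_1)+v(x_1,x_2)-\mu(v)+V_v(x_2)\le m_v(x)+2\eta_0 .$$

By Proposition 2.3(i) the same inequality holds for $v_1$ and $\bar x$ up to a small error. By (4.2), $\xi(x_1)$ is close to $1$ and $x_2$ is close to $0$. Proposition 2.2(b), applied to $v_1$, keeps all later terms close to $0$. The claim is proved.

Thus $u=v$ along all these programs and in a neighborhood of $e_0=(y_v,y_v)$. In particular $\mu(u)=\mu(v)=u(e_0)$. The function $\Delta_u(e_0,\cdot)$ is nondecreasing along rays from $e_0$, and it equals $\Delta_v(e_0,\cdot)$ near $e_0$. Since $K$ is bounded, $u$ is regular with $y_u=y_v$. Assertion (c) follows. □

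Fix the objects given by Lemma 4.2. For $S\subset K$ let $S^\beta$ be the closed $\beta$-neighborhood of $S$ in $K$. Call $v\in\mathfrak R$ *$(S,s)$-deep* if for every $\eta>0$ there is $x\in S$ such that $M_v(x,\eta)$ is $s$-deep.

**Lemma 4.3.** *Let an open set $\mathfrak U\subset\mathfrak O$ contain an $(S,s)$-deep function $v\in\mathfrak R_0$. Let $\beta>0$, $S^\beta\subset B$ and $0<s'<s$, and let $Z\subset K$ be finite. Then there are a nonempty open set $\mathfrak U'\subset\mathfrak U$, a nonempty set $R\subset K$ and $\beta'\in(0,\beta/4]$ such that $R^{\beta'}\subset S^\beta$, $\operatorname{diam}R^{\beta'}\le\beta$, and:*

(i) *if $w\in\mathfrak U'\cap\mathfrak R$, $a\in R^{\beta'}$ and $y\in M_w(a,0)$, then $\operatorname{dist}(y,Z)\ge s'$;*

(ii) *every $w\in\mathfrak U'\cap\mathfrak R_0$ is $(R,s')$-deep.*

**Proof.** Choose $\lambda\in(0,1)$ and $\epsilon>0$ with $s\lambda-5\epsilon\ge s'$, and take $g,\psi_n,\varphi_n$ from Lemma 4.1. Let $L$ be a Lipschitz constant of $v$. Choose the following constants, in this order:

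- $\gamma>0$ such that $\mathfrak U$ contains the closed ball of radius $\gamma(1+\|\xi\|D)$ about $v$;
- $r\in(0,1)$ such that $rD\le\beta/4$ and $(2L+\gamma\|\xi\|)rD\le\gamma/16$;
- $c>0$ such that $c(s|g|+D)$ and all $c(s|\psi_n|+D)$ are at most $\gamma/8$ on $K+(K-K)/r$;
- $\eta=\min\{\eta_0,\ \gamma/16,\ c\epsilon\}$.

There is $x\in S$ such that $C=M_v(x,\eta)$ is $s$-deep. Passing to a subsequence of the functionals, we find points $y_j\in C$ such that

$$f_n(y_j)\ge s\ \ (n\le j),\qquad f_n(y_j)\ge-\epsilon\ \ (n>j),\qquad f_0\le\epsilon\ \text{ on }Z. \tag{4.3}$$

By (S) there is an affine $L$-Lipschitz $\ell\le v$ with $\ell(x,y)+V_v(y)\ge m_v(x)$ for all $y\in K$.

Put $R=x+r(K-x)$ and $\hat a=x+(a-x)/r$, so that $a\mapsto\hat a$ maps $R$ onto $K$. Define

$$G(a,y)=\max\Big\{sg(\hat a),\ \sup_{n\ge0}[s\psi_n(\hat a)-f_n(y)]\Big\},$$

$$u(a,y)=\max\Big\{v(a,y),\ \ell(a,y)+\gamma\big(\xi(a-x)+\tfrac14\big)+cG(a,y)\Big\}.$$

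The function $u$ is convex and Lipschitz. Since $c\|G\|\le\gamma/8$, it belongs to $\mathfrak U$ and satisfies the hypotheses of Lemma 4.2(c). Thus $u\in\mathfrak R_0$, $V_u\ge V_v$, and $V_u=V_v$ on $C$.

On $R\times C$ we have $v\le\ell+\eta+2LrD$, so there $u$ equals the second entry of the maximum. For $a\in R$ put

$$\Gamma(a,y)=G(a,y)-sg(\hat a)=\sup_{n\ge0}\big(s\varphi_n(\hat a)-f_n(y)\big)_+ .$$

The function $\ell(x,\cdot)+V_v$ is at least $m_v(x)$ on $K$ and at most $m_v(x)+\eta$ on $C$. Hence there is a function $k$ on $R$ such that

$$W_u\ge k(a)+c\Gamma\ \text{ on }R\times K,\qquad W_u\le k(a)+c\Gamma+c\epsilon\ \text{ on }R\times C .$$

By (4.3) and Lemma 4.1(i), $\Gamma(a,y_j)\le2\epsilon$ for large $j$. So $m_u(a)\le k(a)+3c\epsilon$, and therefore

$$f_n(y)\ge s\varphi_n(\hat a)-4\epsilon\qquad\text{for }a\in R,\ y\in M_u(a,c\epsilon),\ n\ge0. \tag{4.4}$$

By continuity there are an open neighborhood $\mathfrak U'\subset\mathfrak U$ of $u$ and $\beta'\in(0,\beta/4]$ such that

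$$M_w(a',c\epsilon/2)\subset M_u(a,c\epsilon)\quad\text{if }w\in\mathfrak U'\cap\mathfrak R,\ \|a'-a\|\le2\beta'. \tag{4.5}$$

The assertions about $R^{\beta'}$ hold because $x\in R\cap S$ and $\operatorname{diam}R\le\beta/4$. For $y$ as in (i), relations (4.5) and (4.4) give $f_0(y)\ge s-4\epsilon$. So (i) follows from (4.3).

To prove (ii), let $w\in\mathfrak U'\cap\mathfrak R_0$ have Lipschitz constant $L'$ and let $0<\eta'<c\epsilon/2$. Apply Lemma 4.1(ii) to $\eta'$ and the function $\hat a\mapsto m_w(a)$, and transport the measures to $R$. We obtain $a_0\in R$ and measures $\nu_N\in P(R)$ with

$$\|b(\nu_N)-a_0\|\le\eta',\qquad J_{m_w}(\nu_N)\le\eta',\qquad\int\varphi_N(\hat a)\,d\nu_N(a)\ge\lambda .$$

Choose $y(a)\in M_w(a,\eta')$ at each atom and put $y^N=\int y(a)\,d\nu_N(a)$. By the convexity of $W_w$,

$$y^N\in M_w(b(\nu_N),2\eta')\subset M_w(a_0,(2+2L')\eta').$$

By (4.4) and (4.5), $f_n(y^N)\ge s\lambda-4\epsilon\ge s'$ for all $n\le N$. So the last set is $s'$-deep. Since $\eta'$ is arbitrarily small, (ii) holds. □

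**Proof of Theorem 1.3.** Fix $r_0>0$ and either the infinite case or a value of $T$. Let $\mathfrak B$ be the set of all $v\in\mathfrak R$ for which there is a point $a$ (and, in the finite case, a terminal state $z$) within $r_0$ of $y_v$ such that $M_v(a,0)=\emptyset$.

In the Banach–Mazur game two players alternately choose nested nonempty open subsets of $\mathfrak A$. A set is residual if the second player can force the intersection of the moves to lie in it [13, Theorem 8.33]. We describe such a strategy for $\mathfrak B$.

Choose open dense sets $\mathfrak G_j$ whose intersection lies in $\mathfrak R$, and increasing finite sets $Z_j$ with dense union in $K$. Apply Lemma 4.2 to the first move $\mathfrak O_0$. Choose numbers $s=s_0>s_1>\dots>s/2$. Put $S_0=\{\bar x\}$ and choose $\beta_0>0$ with $S_0^{\beta_0}\subset B$.

At round $j\ge1$ apply Lemma 4.3 to $S_{j-1}$, $\beta_{j-1}$, $s_{j-1}$, $s_j$ and $Z_j$. In the first round we take $\mathfrak U=\mathfrak O$ and $v=v_1$. In later rounds $\mathfrak U$ is the opponent's last move, which contains a suitable $v$ by Proposition 2.1 and Lemma 4.3(ii). Put $S_j=R$ and $\beta_j=\beta'$, and play $\mathfrak U'\cap\mathfrak G_j$.

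The closed sets $S_j^{\beta_j}$ are nested and their diameters tend to $0$, so they have a common point $a\in B$. Let $w$ belong to all the moves. Then $w\in\mathfrak O\cap\mathfrak R$. By Lemma 4.3(i), any point of $M_w(a,0)$ is at distance at least $s/2$ from every $Z_j$. Hence $M_w(a,0)=\emptyset$, and $w\in\mathfrak B$ by Lemma 4.2(a).

Thus $\mathfrak B$ is residual. Intersect these sets over $r_0=1,\frac12,\frac13,\dots$ and over all cases. In the infinite case, $M_v(a,0)=\emptyset$ excludes a locally minimal program from $a$, by Proposition 2.3. In the finite case it excludes a solution of (P) with $n=T$ and endpoints $a,z$. The theorem is proved. □

## 5. Proof of Proposition 1.4

(i) Let $g=\|\cdot\|^2$ and $\theta>0$. By the Kadec–Klee assumption there is $\gamma>0$ such that $\liminf\|x_k\|^2\ge\|x\|^2+\gamma$ whenever $\|x_k\|\le D$, $x_k\to x$ weak\* and $\|x_k-x\|\ge\theta$.

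Fix $x\in K$ and $\delta\in(0,1)$. Let $\nu_k\in P(K)$ satisfy $\|b(\nu_k)-x\|\le\delta$ and $J_g(\nu_k)\le\delta$. The ball of radius $D$ is weak\* compact and metrizable. By Skorokhod's theorem, after passing to a subsequence, there are random variables $Y_k$ with laws $\nu_k$ which almost surely converge weak\* to some $Y$. The variable $Y$ is norm measurable because the space is separable.

The mean $\mathbb EY$ is the weak\* limit of $b(\nu_k)$, so it is within $\delta$ of $x$. Hence

$$\mathbb E\|Y_k\|^2-\mathbb E\|Y\|^2\le(4D+2)\delta .$$

Fatou's lemma gives $\limsup_k\mathbb P(\|Y_k-Y\|\ge\theta)\le(4D+2)\delta/\gamma$. For small $\delta$, independent of $x$, it follows that $\limsup_k\mathbb E\|Y_k-Y\|\le2\theta$. Comparing $Y_k$ with a fixed $Y_j$ of large index, we obtain $\limsup_k\int d_k\,d\nu_k\le5\theta$ along the subsequence. Since the original sequence was arbitrary, $\alpha(g,\delta)\le5\theta$.

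(ii) Suppose that $K$ has property (UT) but not the Radon–Nikodým property. Then $K$ has a nonempty subset $A$ which is not dentable [2]. That is, for some $\epsilon>0$, each $y\in A$ lies in the closed convex hull of the points of $A$ at distance at least $\epsilon$ from $y$.

Take $g,\delta$ from Definition 1.1 for $\theta=\epsilon/6$. Choose $x\in A$ with $g(x)>\sup_Ag-\delta/2$. For small $\delta'\le\delta$, every measure in

$$\mathcal N=\{\nu\in P(A):\ \|b(\nu)-x\|<\delta'\}$$

has $J_g(\nu)\le\delta$. So there is a finite set $E$ with $\int\operatorname{dist}(\cdot,E)\,d\nu\le\epsilon/5$ on $\mathcal N$. Choose finitely many functionals $f_i$ in the unit ball of $X^*$ which norm $E-E$, and put $q=\sum f_i^2$. Then

$$\|y-y'\|\le q(y-y')^{1/2}+2\operatorname{dist}(y,E)+2\operatorname{dist}(y',E). \tag{5.1}$$

Take $\nu\in\mathcal N$ which almost maximizes $\int q\,d\nu$. Split each atom $y$ into points $y'\in A$ with $\|y'-y\|\ge\epsilon$ whose mean is very close to $y$. The new measure is in $\mathcal N$. Since $q$ is a quadratic form, the mean of $q(y-y')$ can therefore be made arbitrarily small. Averaging (5.1) gives $\epsilon\le4\epsilon/5$, a contradiction.

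(iii) The product is not weakly compact because $\ell_1$ is not reflexive. Suppose that $g,\delta$ satisfy Definition 1.1 for $\theta=1/8$. Let $e_k$ be the unit vectors of the summand $\ell_p$, and let $x$ be a sum of fewer than $2^p$ distinct vectors $e_k/2$. For large $k$ the points $x+e_k/2$ belong to $K$, and they are $1/2$-separated.

Suppose that $g(x+e_k/2)\le g(x)+\delta/2$ for infinitely many $k$. Uniform measures on many of these points have barycenters close to $x$, and so have $J_g\le\delta$. Given a compact set, we can take all the points at distance at least $1/5$ from it. This contradicts the choice of $g$ and $\delta$.

Hence we can add a new vector $e_k/2$ to $x$ and increase $g$ by more than $\delta/2$. Starting from $0$ and doing this $2^p$ times, we see that the oscillation of $g$ is at least $2^{p-1}\delta$. This is impossible for large $p$. □
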